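# Sharp Dependence Thresholds for Directional False Discovery Rate Control by Data Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Tran showed that their data-masking procedure ZDIRECT controls the directional false discovery rate ($\mathrm{FDR}_{\rm dir}$) for independent statistics, whatever rule is used to unmask the data. We determine how far independence can be relaxed for $m\to\infty$ Gaussian statistics with correlations $\rho^{|i-j|}$. If the rule treats the indices symmetrically, as theirs does, the target level $q$ is asymptotically respected whenever $(1-|\rho|)\log m\to\infty$, uniformly over all such rules and all means. This fails for $|\rho|=1-c/\log m$, for every $c>0$. If the rule may use the indices, $|\rho|$ stays away from one, and $|\rho|\log m\to c\in[0,\infty]$, then the worst-case $\mathrm{FDR}_{\rm dir}$ tends to $\min(1,qe^{\sqrt2c})$. The positive result also covers the directional Storey procedure and every sequence of Gaussian correlation matrices with bounded condition number.

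## 1 Introduction

Suppose we observe $z=(z_1,\dots,z_m)\sim N(\theta,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix, and wish to learn the signs of the effects $\theta_i$. The procedures studied here choose a set $\mathcal R\subseteq[m]\equiv\{1,\dots,m\}$ and declare the sign $\operatorname{sgn}(z_i)$ for each $i\in\mathcal R$. They aim to keep the *directional false discovery rate*
$$
\mathrm{FDR}_{\rm dir}\equiv\mathbb E\left[\frac{|\{i\in\mathcal R:\theta_iz_i\le0\}|}{|\mathcal R|\vee1}\right]
$$
below a level $q\in(0,1)$. This rate is at least the ordinary FDR for the hypotheses $\theta_i=0$.

For independent statistics, Leung and Tran (2022) proved that two adaptive procedures achieve this for every $\theta$. One is $\mathrm{STS}_{\rm dir}$, a directional form of the procedure of Storey, Taylor and Siegmund (2004). The other, ZDIRECT, uses the data masking of Lei and Fithian (2018). It hides one bit of each $z_i$ and lets an analyst uncover the bits in any data-driven order. Leung and Tran give no theory under dependence, but their Appendix C.2 reports that their implementation stays below the target in simulations with
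$$
\Sigma_{ij}=\rho^{|i-j|} \tag{1.1}
$$
and $\rho\in\{\pm0.5,\pm0.8\}$.

Existing theory does not settle whether the guarantee extends to (1.1). Chao and Fithian (2021, Section 5.2) single out independence as the main weakness of masking methods. Zhang (2026) shows that mirror thresholds can have FDR near one under Gaussian factor models and under non-Gaussian exchangeable laws. On the positive side, the weak-dependence result of Storey et al. (2004) assumes convergent empirical distributions, and the Gaussian copula bound of Li and Barber (2019) depends on the complexity of the fitted weights. Clarke and Hall (2009) relate the robustness of standard procedures to the absence of clusters of extremes. Fithian and Lei (2022) obtain exact directional control by recalibrating with a known $\Sigma$, while Dobriban (2026), Lei (2026) and Wei (2026) study the unmodified Benjamini–Hochberg procedure under Gaussian dependence. We know of no result giving asymptotic control under dependence uniformly over unmasking rules of unrestricted complexity.

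We show that the answer depends on whether the analyst knows *which* statistic is which. Call a procedure *label-blind* if it treats the indices symmetrically; the implementation of Leung and Tran is one. Under (1.1), with $\rho$ allowed to vary with $m$, our results for ZDIRECT are as follows.

| Rules allowed | Asymptotic control for all rules and means | Failure for some rule and means |
|---|---|---|
| Label-blind (Section 2) | $(1-\lvert\rho\rvert)\log m\to\infty$ | $\lvert\rho\rvert=1-c/\log m$, any $c>0$ |
| All (Section 3) | $\lvert\rho\rvert\log m\to0$ | $\lvert\rho\rvert\log m\to c\in(0,\infty]$, with $\sup_m\lvert\rho\rvert<1$ |

In particular, at every fixed $0<|\rho|<1$, an analyst who obeys the masking protocol can drive the $\mathrm{FDR}_{\rm dir}$ to one. If the same data are shuffled first, no such analyst can push it above $q+o(1)$.

### 1.1 Notation and assumptions

Write $L=\log m$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_s(x)=\phi(x/s)/s$. Limits are taken as $m\to\infty$ with $q$ fixed, and $C$ is a constant that may change between occurrences. Theorem 2.1 uses two conditions on the sequence $\Sigma=\Sigma_m$.

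**Assumption 1.** The smallest eigenvalue satisfies $\lambda_{\min}(\Sigma)\log m\to\infty$.

**Assumption 2.** For every $b>0$ there is an $\varepsilon>0$ such that
$$
\max_i\sum_{j:\,|\Sigma_{ij}|>m^{-\varepsilon}}m^{-b(1-|\Sigma_{ij}|)}=O(1).
$$

Both hold in each of the following cases:

- (a) Model (1.1) with $(1-|\rho|)\log m\to\infty$.
- (b) $\lambda_{\min}$ is bounded away from zero and $\lambda_{\max}=m^{o(1)}$.
- (c) $\lambda_{\min}$ is bounded away from zero and $|\Sigma_{ij}|\le C|i-j|^{-\alpha}$ for some $\alpha>0$. This allows long-range dependence.

For (a), we have $\lambda_{\min}\ge(1-|\rho|)/(1+|\rho|)$ and $1-|\rho|^d\ge\frac12\min\{1,d(1-|\rho|)\}$, and the sum has $O(L^2)$ terms. For (b) and (c), each off-diagonal term is at most $m^{-b\lambda_{\min}}$. The number of terms is at most $\lambda_{\max}m^{2\varepsilon}$ and $O(m^{\varepsilon/\alpha})$, respectively, so a small $\varepsilon$ works.

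## 2 Directional control with label-blind procedures

We first recall the two procedures. Let $a_0=\Phi^{-1}(3/4)$. The *reflection* $\check x$ of $x\ne0$ has the same sign as $x$ and satisfies
$$
\Phi(-|\check x|)=\tfrac12-\Phi(-|x|).
$$
Reflection preserves $N(0,1)$ and exchanges $\{|x|>a_0\}$ with $\{0<|x|<a_0\}$. The *masked value* $z_i'$ is whichever of $z_i$ and $\check z_i$ is farther from zero.

> **Algorithm 1: ZDIRECT at level $q$ (Leung and Tran, 2022).** Start from $\mathcal M_0=[m]$. For $t=0,1,\dots$:
>
> 1. Put $\mathcal A_t=\{i\in\mathcal M_t:|z_i|<a_0\}$ and $\mathcal R_t=\mathcal M_t\setminus\mathcal A_t$.
> 2. If $1+|\mathcal A_t|\le q|\mathcal R_t|$ or $\mathcal M_t=\varnothing$, stop and return $\mathcal R=\mathcal R_t$.
> 3. Otherwise let a *shrinking rule* choose $\mathcal M_{t+1}\subsetneq\mathcal M_t$. It may use all the masked values, the values $z_i$ for $i\notin\mathcal M_t$, its earlier choices, and an independent random seed.

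For $\mathrm{STS}_{\rm dir}$, fix $\lambda\in(0,1)$, and put $p_i=2\Phi(-|z_i|)$ and $\hat\pi=(1+|\{i:p_i>\lambda\}|)/((1-\lambda)m)$. The procedure returns $\{i:p_i\le\hat t\}$, where $\hat t$ is the largest $t\in[0,\lambda]$ with $\hat\pi mt\le q(|\{i:p_i\le t\}|\vee1)$.

A procedure is **label-blind** if, for almost every $z$, permuting the coordinates of $z$ permutes $\mathcal R$ in the same way, in distribution over the seed. Clearly $\mathrm{STS}_{\rm dir}$ is label-blind. So is ZDIRECT with the rule in Section 3.1 of Leung and Tran (2022), provided ties are broken at random. That rule fits a prior by a symmetric likelihood and unmasks the index with the largest estimated local false sign rate. Moreover, *any* shrinking rule gives a label-blind procedure if the $z$-values are first put in a uniformly random order that the rule is not told.

**Theorem 2.1** (Uniform control without labels). *Under Assumptions 1 and 2,*
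$$
\limsup_{m\to\infty}\ \sup\ \mathrm{FDR}_{\rm dir}\le q,
$$
*where the supremum is over all $\theta\in\mathbb R^m$ and all label-blind instances of ZDIRECT. The same holds, uniformly in $\theta$, for $\mathrm{STS}_{\rm dir}$ with fixed $\lambda$.*

The rule may be tailored to $\theta$ and $\Sigma$, and no lower bound on the number of discoveries is assumed. A law of large numbers over a class of rejection regions therefore cannot suffice, since a rule may keep any handful of masked points.

The proof, in Appendix A.1, splits a small independent Gaussian component off each $z_i$. It then shows that, when one observation is deleted, the unordered remainder says almost nothing about which one is missing. This step borrows the "blanket" and "clone" decompositions used for privacy amplification by shuffling (Balle et al., 2019; Feldman, McMillan and Talwar, 2021). Those arguments use a component shared by all observations. Here extreme and central observations share almost nothing, so we connect them through a chain of overlapping components.

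For the autoregressive model, the condition in case (a) is sharp.

**Theorem 2.2** (Failure at the threshold). *Fix $c>0$ and $q\in(0,1)$. Assume (1.1) with $\rho=1-c/\log m$, or with $\rho=-(1-c/\log m)$. There are label-blind instances of ZDIRECT, and mean vectors with a fixed number of nonzero entries, such that*
$$
\liminf_{m\to\infty}\mathrm{FDR}_{\rm dir}>q .
$$

The proof is in Appendix A.2. For $\rho>0$ the rule counts the very large masked values in each tail and keeps the fuller tail. True extremes arrive in clusters, while their reflections near zero do not, so the fuller tail tends to hold an excess of true extremes.

## 3 Directional control when the labels are visible

Let $r_j=\{1-1/(\Sigma^{-1})_{jj}\}^{1/2}$ be the multiple correlation of $z_j$ with the other statistics, and put $r_*=\max_jr_j$.

**Theorem 3.1** (Worst case over all shrinking rules).

*(i) For every $m$, $\Sigma$, $\theta$, shrinking rule and $\delta\in(0,1)$, ZDIRECT satisfies*
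$$
\mathrm{FDR}_{\rm dir}\le q\,(m/\delta)^{r_*/(1-r_*)}+\delta .
$$

*(ii) Assume (1.1) with $\sup_m|\rho|<1$ and $|\rho|\log m\to c\in[0,\infty]$. Then, with the supremum over all $\theta$ and all shrinking rules,*
$$
\lim_{m\to\infty}\ \sup\ \mathrm{FDR}_{\rm dir}=\min\big(1,qe^{\sqrt2c}\big).
$$
*If $qe^{\sqrt2c}>1$, the limit one is already reached with $\theta=0$.*

The proof is in Appendix B. Part (i) adapts the leave-one-out analysis of Barber, Candès and Samworth (2020) for approximate knockoffs. Part (ii) shows that the resulting exponent is exact. Its rule unmasks the neighbours of some indices, and keeps the few indices whose neighbours indicate that the true value is the extreme one. The errors made in Theorems 2.2 and 3.1(ii) are at exact zeros, so both lower bounds apply to the ordinary FDR as well.

## 4 Discussion

Theorem 2.1 gives an asymptotic justification for the robustness that Leung and Tran observed. Theorem 3.1 shows that masking alone does not provide this robustness. The distinction matters when side information includes position in time or along a genome, because that information reveals the labels.

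Our results concern Gaussian statistics. Theorem 2.1 comes without a rate, so it does not certify a particular sample size. The rules in the lower bounds are built for the purpose, and we do not claim that $\mathrm{STS}_{\rm dir}$ or the rule of Leung and Tran fails at the threshold in Theorem 2.2. It remains open how far Assumption 2 can be weakened, and how much partial information about the labels can safely be released.

## Appendix A: Additional content for Section 2

We use three classical facts about a standard bivariate normal pair $(X_1,X_2)$ with correlation $r$. For Borel sets $D_1,D_2$ with $P_i=P(X_i\in D_i)$,
$$
|P(X_1\in D_1,X_2\in D_2)-P_1P_2|\le|r|, \tag{A.1}
$$
$$
P(X_1\in D_1,X_2\in D_2)\le(P_1P_2)^{1/(1+|r|)}. \tag{A.2}
$$
These follow from the maximal correlation bound of Gebelein (1941) and the hypercontractive inequality of Nelson (1973). If $y\to\infty$ and $(1-r)y^2/2\to u\in(0,\infty)$, then (Hüsler and Reiss, 1989)
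$$
P(X_2>y\mid X_1>y)\to2\Phi(-\sqrt u). \tag{A.3}
$$

### A.1 Proof of Theorem 2.1

We begin with three lemmas. Define the share of index $j$ by
$$
f_j(z)=\mathbb E\left[\frac{\mathbf 1(j\in\mathcal R)}{|\mathcal R|\vee1}\,\Big|\,z\right].
$$
Then $\sum_jf_j\le1$ and $\mathrm{FDR}_{\rm dir}=\sum_j\mathbb E[f_j(z)\mathbf 1(\theta_jz_j\le0)]$. Write $f_j(x,z_{-j})$ for the share after $z_j$ is replaced by $x$. The first lemma restates familiar leave-one-out bounds in a common form; for ZDIRECT the argument follows Barber et al. (2020).

**Lemma A.1.** *Consider ZDIRECT with any shrinking rule, or $\mathrm{STS}_{\rm dir}$. There are constants $a,c_1>0$ and a bounded, sign-preserving kernel $\kappa(y,dx)$ from $\{0<|y|<a\}$ to $\{|x|\ge a\}$, all independent of $m$ and of the rule, such that*
$$
\int_{|y|<a}\phi(y)\kappa(y,dx)\,dy=\phi(x)\mathbf 1(|x|\ge a)\,dx, \tag{A.4}
$$
*and the following hold whenever all $z_j\neq 0$:*

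1. *$f_j(z)=0$ if $|z_j|<a$.*
2. *$\sum_{j:|z_j|<a}\int f_j(x,z_{-j})\,\kappa(z_j,dx)\le q$.*
3. *If $1+|\{j:|z_j|<a\}|\le c_1m$, then $|\mathcal R|\ge m/2$.*

*Proof.* For ZDIRECT take $a=a_0$, $c_1=q/2$ and $\kappa(y,\cdot)=\delta_{\check y}$. Only property 2 needs proof. Fix the seed and run the rule on $z$ without stopping, extending it arbitrarily where necessary. This produces sets $\mathcal M_t,\mathcal A_t,\mathcal R_t$. Let $\tau$ be the first $t$ with $|\mathcal A_t|\le q(|\mathcal R_t|+1)$.

If $|z_j|<a$, the run on $(\check z_j,z_{-j})$ has the same masked sets as long as $j$ is masked. During that time its stopping condition is $|\mathcal A_t|\le q(|\mathcal R_t|+1)$. Hence it can reject $j$ only if $j\in\mathcal A_\tau$, and it then makes $|\mathcal R_\tau|+1$ discoveries. The shares sum to at most $|\mathcal A_\tau|/(|\mathcal R_\tau|+1)\le q$. Now average over the seed.

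For $\mathrm{STS}_{\rm dir}$ take $a=\Phi^{-1}(1-\lambda/2)$, $c_1=q(1-\lambda)/2$ and
$$
\kappa(y,dx)=\frac{2}{1-\lambda}\phi(x)\mathbf 1(|x|\ge a,\ xy>0)\,dx.
$$
Again only property 2 needs proof. Let $A=|\{i:|z_i|<a\}|$, and replace one such $z_j$ by $x$ with $|x|\ge a$. Then $\hat\pi m=A/(1-\lambda)$. If $j$ is rejected, the number of discoveries equals the number $R_j$ obtained with $p_j=0$, and $2\Phi(-|x|)\le q(1-\lambda)R_j/A$. Each of the $A$ terms is therefore at most $q/A$. ∎

The second lemma is the shuffling argument.

**Lemma A.2.** *Let $U_0,\dots,U_{\bar k+1}$ be probability laws, and let $n_0,\dots,n_{\bar k}$ be integers exceeding a large absolute constant. Let $W_k$ be the law of a multiset of independent draws, of which $n_i-\mathbf 1(i=k)$ come from $(U_i+U_{i+1})/2$ for each $i$. For all $k,l$ and every measurable $g$ with values in $[0,1]$,*
$$
\int g\,dW_k\le\exp\Big(C\sum_in_i^{-1/4}\Big)\int g\,dW_l+2\sum_ie^{-\sqrt{n_i}},
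$$
*where the sums are over $i$ between $k$ and $l$ inclusive. This remains true if an independent multiset, whose law does not depend on $k$, is added to the draws.*

*Proof.* Generate each draw by tossing a fair coin to select its component. Let $S_i$ be the number of draws using one of $U_0,\dots,U_i$, minus $n_0+\dots+n_{i-1}$. Given $(S_0,\dots,S_{\bar k})$, the law of the multiset does not depend on $k$. Under $W_k$ the $S_i$ are independent, with laws
$$
\mathrm{Bin}(n_i,\tfrac12)\ \ (i<k),\qquad \mathrm{Bin}(n_i-1,\tfrac12)\ \ (i=k),\qquad \mathrm{Bin}(n_i,\tfrac12)-1\ \ (i>k).
$$
Only the coordinates between $k$ and $l$ have different laws under $W_k$ and $W_l$.

At a point $x$, the ratios of the middle mass function to the other two are $2(n_i-x)/n_i$ and $2(x+1)/n_i$. Their logarithms are $O(n_i^{-1/4})$ when $|x-n_i/2|\le n_i^{3/4}+1$. By Hoeffding's inequality, each of the three laws puts mass at most $2e^{-\sqrt{n_i}}$ outside this range. Multiplying the ratios proves the bound. For the last assertion, average $g$ over the added multiset. ∎

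Next, put $s^2=\min\{\lambda_{\min}(\Sigma)/2,\,L^{-1/2}\}$ and $v^2=1-s^2$. Then $s\to0$ and $s^2L\to\infty$. Write
$$
z=\mu+s\xi,\qquad \mu\sim N(\theta,\Sigma-s^2I),\quad \xi\sim N(0,I)\ \text{ independent}.
$$
This splitting is standard; Wei (2026, Theorem 3.3) uses it under an analogous eigenvalue condition for the Simes test at small levels. For $i\ne j$, the correlation of $\mu_i$ and $\mu_j$ is $r_{ij}=\Sigma_{ij}/v^2$. Since $\lambda_{\min}\le1-|\Sigma_{ij}|$,
$$
|r_{ij}|\le2|\Sigma_{ij}|,\qquad 1-|r_{ij}|\ge\tfrac12(1-|\Sigma_{ij}|). \tag{A.5}
$$

Let $\zeta_1,\dots,\zeta_m$ be independent Bernoulli$(1/4)$ *marks*, independent of $\mu$. For $S\subseteq[m]$, define
$$
\hat N_S(t)=4\sum_{j\in S}\zeta_j\mathbf 1(\mu_j\le t),\qquad N_S(t)=\mathbb E\hat N_S(t)=\sum_{j\in S}\Phi\Big(\frac{t-\theta_j}{v}\Big).
$$
Let $J=\{j:\theta_j\ge0\}$, and drop the subscript when $S=J$.

**Lemma A.3.** *Under Assumptions 1 and 2 there is a $\beta\in(0,1/4)$ with the following property. Put $\ell=\sqrt{\beta L}$ and $\omega=s\ell$, so that $\omega\to\infty$. With probability tending to one, uniformly in $\theta$,*
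$$
\sup_t|\hat N_S(t)-N_S(t)|\le m^{1-2\beta}\quad\text{for }S=J\text{ and }S=[m], \tag{A.6}
$$
$$
|\hat N(t)-N(t)|\le\omega^{-1/4}N(t)\quad\text{for all }t\le-\ell\text{ with }N(t)\ge\omega. \tag{A.7}
$$

*Proof.* Apply Assumption 2 with $b=1/2$; we may take $\varepsilon\le1/2$. Each row of $\Sigma$ has $O(m^{1/2})$ entries exceeding $m^{-\varepsilon}$ in absolute value. By (A.1), $\operatorname{Var}\hat N_S(t)=O(m^{2-\varepsilon})$.

Set $\beta=\varepsilon/10$. Apply Chebyshev's inequality, with deviation $m^{1-3\beta}$, at $t=\infty$ and at the points where $N_S$ is a multiple of $m^{1-3\beta}$. The total failure probability is $O(m^{9\beta-\varepsilon})$. Monotonicity then gives (A.6).

For (A.7), let $t\le-\ell$ and $P_j=P(\mu_j\le t)$. For $j\in J$ we have $P_j\le m^{-\beta/2}$. By (A.2) and (A.5), for distinct $i,j\in J$,
$$
P(\mu_i\le t,\mu_j\le t)\le\tfrac12(P_i+P_j)\,m^{-\beta(1-|\Sigma_{ij}|)/8}.
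$$
Let $\varepsilon'$ correspond to $b=\beta/8$ in Assumption 2. The pairs with $|\Sigma_{ij}|>m^{-\varepsilon'}$ contribute at most $CN(t)$ to the variance. For the other pairs, (A.2) bounds the covariance by $(P_iP_j)^{1-|r_{ij}|}-P_iP_j$. For large $m$ this is at most $m^{-\varepsilon'/2}P_iP_j$ if $P_iP_j\ge m^{-4}$, and at most $m^{-3}$ otherwise. Thus, when $N(t)\ge1$,
$$
\operatorname{Var}\hat N(t)\le CN(t)+m^{-\varepsilon'/2}N(t)^2.
$$

Put $\eta=\omega^{-1/4}$, and suppose $N(-\ell)\ge\omega$, since (A.7) is otherwise vacuous. Apply Chebyshev's inequality, with relative deviation $\eta/4$, at $-\ell$ and at the points $t\le-\ell$ where $N(t)=\omega(1+\eta/4)^i$, $i\ge0$. The total failure probability is at most
$$
C\eta^{-3}\big(\omega^{-1}+Lm^{-\varepsilon'/2}\big)=o(1),
$$
because $\omega\le\sqrt L$. Monotonicity gives (A.7). ∎

We now prove the theorem. Take any sequence of means and admissible procedures. It suffices to show that every subsequence has a further subsequence along which $\limsup\mathrm{FDR}_{\rm dir}\le q$.

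Suppose first that $|\{j:|\theta_j|\le K\}|=o(m)$ for every $K$. The expected numbers of indices with $|z_j|<a$ and with $\theta_jz_j\le0$ are then both $o(m)$. Property 3 of Lemma A.1 gives $\mathrm{FDR}_{\rm dir}\to0$. We may therefore assume, for fixed $K,c_0>0$, that
$$
|\{j:|\theta_j|\le K\}|\ge c_0m. \tag{A.8}
$$

By label-blindness, $f_j(z)=F(z_j,Z_{-j})$ almost everywhere, where $Z_{-j}$ is the multiset of the other observations and $F$ does not depend on $j$. Define
$$
E_-=\sum_{j\in J}\mathbb E\big[f_j(z)\mathbf 1(z_j\le-a)\big],\qquad
Q_-=\sum_{j=1}^m\mathbb E\Big[\mathbf 1(-a<z_j<0)\int F(x,Z_{-j})\kappa(z_j,dx)\Big].
$$
Define $E_+$ and $Q_+$ by reversing all signs. By Lemma A.1, $\mathrm{FDR}_{\rm dir}=E_-+E_+$ and $Q_-+Q_+\le q$. By symmetry, it is enough to prove
$$
E_-\le(1+o(1))Q_-+o(1). \tag{A.9}
$$

**Step 1: bins.** Put $t_0=-\ell$ if $N(-\ell)\le\omega$; otherwise define $t_0<-\ell$ by $N(t_0)=\omega$. Let $t_k=t_0+ks$ and
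$$
B_k=\{j\in[m]:t_k<\mu_j\le t_{k+1}\},\qquad 0\le k\le\bar k,
$$
where $\bar k$ is the first $k$ with $t_{k+1}\ge\ell$. Call $B_k$ *outer* if $t_{k+1}\le-\ell$, and *inner* otherwise. There are $O(L)$ inner bins, and their intervals cover $(-\ell,\ell]$. Let $n_k$ be the number of marked indices in $B_k$.

Let $\mathcal G$ be the event in Lemma A.3. Let $\mathcal G^+$ be the same event with $4$ added to the right sides of (A.6) and (A.7). Both depend only on $(\mu,\zeta)$, and changing one mark takes $\mathcal G$ into $\mathcal G^+$. All bounds below hold for large $m$, uniformly on $\mathcal G^+$.

The inequality $\phi(x)\ge|x|\Phi(x)$ for $x<0$ gives
$$
N(t-s)\le e^{-\omega}N(t)\qquad(t\le-\ell). \tag{A.10}
$$
For an outer bin, $4n_k\ge\hat N(t_{k+1})-\hat N(t_k)=(1+o(1))N(t_{k+1})$. For an inner bin, (A.8) shows that $N_{[m]}$ increases across it by at least $c_0ms\,\phi((\ell+K+1)/v)\ge m^{1-\beta}$. Consequently, on $\mathcal G^+$,
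$$
n_k\ge\max\{e^{(k+1)\omega},\ \hat N(t_{k+1})/8\}\ \text{ for outer bins},\qquad n_k\ge\sqrt m\ \text{ for inner bins}. \tag{A.11}
$$
In particular, $\sum_kn_k^{-1/4}=o(1)$.

**Step 2: indices outside the bins.** The probability that some $j$ has $\mu_j>\ell$ and $z_j<0$ is at most $m\Phi(-\ell/s)=o(1)$. Since $\sum_jf_j\le1$, these indices contribute $o(1)$ to $E_-$.

The expected number of $j\in J$ with $\mu_j\le t_0$ is at most $\omega$. By (A.10) and (A.11), with probability tending to one, all of them have $\mu_j>t_0-s$, and also $|B_0|\ge e^\omega$. This event depends only on $\mu$.

On this event, choose $i\in B_0$ with $\mathbb E[f_i\mid\mu]\le e^{-\omega}$. For any such $j$ we have $|\mu_i-\mu_j|\le2s$. By label-blindness, $\mathbb E[f_j\mid\mu]$ equals the expectation of $f_i$ when $\mu_i$ and $\mu_j$ are exchanged. The likelihood ratio for this exchange has second moment $\exp\{2(\mu_i-\mu_j)^2/s^2\}\le e^8$. As $f_i^2\le f_i$, the Cauchy–Schwarz inequality gives $\mathbb E[f_j\mid\mu]\le e^{4-\omega/2}$. These indices therefore contribute at most $\omega e^{4-\omega/2}+o(1)=o(1)$.

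It remains to treat $J_1=J\cap\bigcup_kB_k$.

**Step 3: using the marks.** Given $\mu$, the $z_j$ are independent with densities $h_j(x)=\phi_s(x-\mu_j)$. Let $U_k$ be the uniform density on $(t_k-s/2,t_k+s/2]$. Since $\phi(3/2)>1/8$,
$$
h_j\ge\tfrac14\cdot\tfrac12(U_k+U_{k+1})\qquad(j\in B_k).
$$
We may thus generate the $z_j$ independently given $(\mu,\zeta)$ as follows. For $j\in B_k$, draw from $(U_k+U_{k+1})/2$ if $\zeta_j=1$, and from the normalised remainder of $h_j$ if $\zeta_j=0$. For $j$ outside the bins, draw from $h_j$. The laws of $(\mu,z)$ and $(\mu,\zeta)$ are unchanged, and the pairs $(\zeta_j,z_j)$ are independent given $\mu$.

Define the uniformly bounded functions
$$
g_j(Z)=\int_{-\infty}^{-a}h_j(x)F(x,Z)\,dx,\qquad
\tilde g_j(Z)=\int_{-a}^0h_j(y)\int F(x,Z)\kappa(y,dx)\,dy.
$$
Restricting $E_-$ to $\mathcal G$ costs $o(1)$. In the $j$th term, bound $\mathbf 1_{\mathcal G}$ by the indicator of $\mathcal G^+$ evaluated with $\zeta_j$ set to one. This indicator does not involve $(\zeta_j,z_j)$, so $z_j$ can be integrated against $h_j$. Since $\zeta_j$ is independent of $(\mu,\zeta_{-j},z_{-j})$, we may then insert the factor $4\zeta_j$. This yields
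$$
E_-\le\mathbb E\Big[\mathbf 1_{\mathcal G^+}\sum_{j\in J_1}4\zeta_j\,g_j(Z_{-j})\Big]+o(1). \tag{A.12}
$$
Integrating and inserting $4\zeta_j$ in $Q_-$, and dropping nonnegative terms, gives
$$
Q_-\ge\mathbb E\Big[\mathbf 1_{\mathcal G^+}\sum_{j\text{ in inner bins}}4\zeta_j\,\tilde g_j(Z_{-j})\Big]. \tag{A.13}
$$

**Step 4: moving the missing point.** Condition on $(\mu,\zeta)\in\mathcal G^+$. For a marked $j\in B_k$, the multiset $Z_{-j}$ has the law $W_k$ of Lemma A.2, with the unmarked and unbinned observations added. Fix an inner bin $k_*$ and set $\psi(x)=\int F(x,Z)\,dW_{k_*}(Z)$.

Apply Lemma A.2 from $k$ to $k_*$ in (A.12), and from $k_*$ to $k$ in (A.13). The multiplicative factors are $1+o(1)$. An outer bin $i$ enters the additive error only for the marked $j\in J$ with $\mu_j\le t_{i+1}$. By (A.11), there are at most $2n_i$ of these. The additive errors therefore total at most
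$$
C\sum_{i\text{ outer}}n_ie^{-\sqrt{n_i}}+CmL\,e^{-m^{1/4}}=o(1).
$$
Writing $\Lambda=\sum_{j\in J_1}4\zeta_jh_j$ and $\tilde\Lambda=\sum_{j\text{ in inner bins}}4\zeta_jh_j$, we obtain
$$
E_-\le(1+o(1))\,\mathbb E\Big[\mathbf 1_{\mathcal G^+}\int_{-\infty}^{-a}\Lambda(x)\psi(x)\,dx\Big]+o(1),
$$
$$
Q_-\ge(1-o(1))\,\mathbb E\Big[\mathbf 1_{\mathcal G^+}\int_{-a}^0\tilde\Lambda(y)\int\psi(x)\kappa(y,dx)\,dy\Big]-o(1).
$$
The same nonnegative function $\psi$ appears in both bounds. By (A.4), claim (A.9) follows once we show that, on $\mathcal G^+$,
$$
\sup_{x\le-a}\frac{\Lambda(x)}{\phi(x)}\le(1+o(1))\inf_{-a<y<0}\frac{\tilde\Lambda(y)}{\phi(y)}. \tag{A.14}
$$

**Step 5: comparing the intensities.** Let $H(x)=\sum_{j\in J}e^{\theta_jx-\theta_j^2/2}$. This function is nondecreasing, $H(-a)\le m$, and $\int\phi_s(x-t)\,dN(t)=H(x)\phi(x)$.

For $-a<y<0$, integration by parts and (A.6) give
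$$
\tilde\Lambda(y)\ge\sum_{j=1}^m\phi(y-\theta_j)-Cm^{1-2\beta}/s-4m\phi_s(\ell-a).
$$
Together with (A.8), this implies
$$
\tilde\Lambda(y)/\phi(y)\ge\max\{H(-a),\ c_0e^{-aK-K^2/2}m\}-o(m).
$$
It thus suffices to prove $\Lambda(x)/\phi(x)\le H(-a)+o(m)$ uniformly in $x\le-a$.

For $-\ell\le x\le-a$, (A.6) gives $\Lambda(x)\le H(x)\phi(x)+Cm^{1-2\beta}/s$. This is enough, because $\phi(x)\ge m^{-\beta/2}/\sqrt{2\pi}$.

For $x<-\ell$, note that (A.6), (A.7) and the choice of $t_0$ give, for every $t$,
$$
\sum_{j\in J_1}4\zeta_j\mathbf 1(\mu_j\le t)\le(1+o(1))N(t)+2m^{1-2\beta}\mathbf 1(t>-\ell).
$$
Replace $\phi_s(t-x)$ by its nonincreasing majorant $\phi_s((t-x)\vee0)$ and integrate by parts. We get
$$
\Lambda(x)\le(1+o(1))\{H(x)\phi(x)+N(x)/s\}+2m^{1-2\beta}\phi_s(x+\ell).
$$
Here $N(x)\le\sum_{j\in J}\Phi(x-\theta_j)\le H(x)\phi(x)/\ell$, so $N(x)/s\le H(x)\phi(x)/\omega$. Also,
$$
\sup_x\frac{\phi_s(x+\ell)}{\phi(x)}=s^{-1}e^{\ell^2/(2v^2)}=m^{\beta/2+o(1)}.
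$$
This proves (A.14), and hence the theorem. ∎

### A.2 Proof of Theorem 2.2

We use the following consequence of the Markov property. Under (1.1), if $|\rho|^d\le1/2$, the joint law of any blocks of consecutive coordinates lying at least $d$ apart is within
$$
m|\rho|^d \tag{A.15}
$$
in total variation of the product of their laws. Indeed, by Pinsker's inequality, a normal pair with correlation $|r|\le1/2$ is within $|r|$ of an independent pair, and the blocks can be separated one at a time.

**The construction.** For an integer $n$, put $m_1=\lceil(1-q)n/(2q)\rceil$ and $m_0=m-m_1$. Set $\theta_i=0$ for $i\le m_0$ and $\theta_i=m$ otherwise. Define $y$ by $m_0\Phi(-y)=n$, and let
$$
\mathcal W_\pm=\{i:y<\pm z_i'<m/2\},\qquad \mathcal S=\{i:z_i'\ge m/2\}.
$$
Let $\varsigma\in\{+,-\}$ index the larger of $\mathcal W_\pm$ if $\rho>0$, and the smaller if $\rho<0$, choosing $+$ in a tie. The rule sets $\mathcal M_1=\mathcal S\cup\mathcal W_\varsigma$. It then unmasks $\mathcal W_\varsigma$ one index at a time in uniformly random order, and finally unmasks $\mathcal S$. (If the proposed $\mathcal M_1$ is all of $[m]$, it unmasks everything instead.) This procedure is label-blind.

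We show that, along any sequence with $n\to\infty$ and $n\le L$,
$$
\mathrm{FDR}_{\rm dir}\ge q+(c_2-o(1))/\sqrt n \tag{A.16}
$$
for a constant $c_2>0$. This implies the theorem for some fixed $n$. Otherwise we could choose increasing $m(n)\ge e^n$ with $\mathrm{FDR}_{\rm dir}\le q+1/n$, contradicting (A.16).

**Step 1: the error at the stopping time.** Let
$$
V_\pm=|\{i\le m_0:\pm z_i>y\}|,\qquad A_\pm=|\{i\le m_0:0<\pm z_i<\check y\}|.
$$
Each count has mean $n$. With probability $1-O(L/m)$, the set $\mathcal S$ consists exactly of the signals, $|\mathcal W_\pm|=V_\pm+A_\pm$, and the algorithm does not stop at step $0$. The last claim follows from (A.1) and Chebyshev's inequality.

Let $\mathcal E$ be the event that all four counts are within $(1-q)n/8$ of $n$. On $\mathcal E$ we have $1+A_\varsigma>q(m_1+V_\varsigma)$, so the algorithm does not stop at step $1$ either.

Let $V(t)$ and $A(t)$ count the extreme and central observations of $\mathcal W_\varsigma$ still masked at step $t$. Let $\tau$ be the first $t\ge1$ with $1+A(t)\le q(m_1+V(t))$. Before $\tau$ we have $A(t)>qm_1-1\ge1$, for large $n$. When $A\ge1$,
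$$
\frac{V}{V+A}\cdot\frac{V-1}{1+A}+\frac{A}{V+A}\cdot\frac VA=\frac{V}{1+A}.
$$
Thus, given the data, $V(t)/(1+A(t))$ stopped at $\tau$ is a martingale.

Only the removal of a central observation can trigger stopping. Hence $A(\tau)+2>q(m_1+V(\tau))\ge qm_1$, and the false discovery proportion satisfies
$$
\frac{V(\tau)}{m_1+V(\tau)}\ge\frac{qV(\tau)}{A(\tau)+2}\ge q\Big(1-\frac1{qm_1}\Big)\frac{V(\tau)}{1+A(\tau)}.
$$
Since $V_\varsigma/(1+A_\varsigma)$ is bounded on $\mathcal E$, optional stopping gives
$$
\mathrm{FDR}_{\rm dir}\ge q\,\mathbb E\Big[\frac{V_\varsigma}{1+A_\varsigma}\mathbf 1_{\mathcal E}\Big]-O(1/n). \tag{A.17}
$$
From now on we regard $\varsigma$ as a function of the four counts.

**Step 2: the law of the counts.** Divide $[m_0]$ into blocks of length $\lceil L^{10}\rceil$, separated by gaps of length $\lceil L^3\rceil$. Discarding the gaps and the last incomplete block changes the counts with probability $O(nL^{-7})$. By (A.15), we may also make the blocks independent. These changes alter (A.17) by $O(1/n)$, and leave the four counts with a common mean $n-o(1)$.

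Let $P=4n/m_0$ be the probability that a given null index contributes to one of the counts. By (A.2), two indices at distance $d$ in a block both contribute with probability at most
$$
Pm^{-(1-|\rho|^d)/3}\le P(e^{-c'd}+m^{-c'}) \tag{A.18}
$$
for some $c'>0$. For a triple of indices, apply this bound to its two farthest members. It follows that the third moments of the block counts sum to $O(n)$. In particular, each of the four counts has variance $O(n)$, and $P(\mathcal E^c)=O(1/n)$.

Put $X=V_+-V_-$ and $Y=A_+-A_-$, both of mean zero. Since $y^2\sim2L$, (A.3) gives, for fixed $d\ge1$,
$$
P\big(\operatorname{sgn}(\rho)^dz_{i+d}>y\mid z_i>y\big)\to2\Phi(-\sqrt{cd}).
$$
The corresponding probability for the opposite tail is at most $\Phi(-y)$. Summing over lags, with (A.18) controlling the large ones, we obtain
$$
\frac{\mathbb EX^2}{2n}\to\sigma^2\equiv1+4\sum_{d\ge1}\operatorname{sgn}(\rho)^d\,\Phi(-\sqrt{cd}).
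$$
The terms decrease strictly in absolute value. Hence $\sigma^2>1$ if $\rho>0$, and $\sigma^2<1$ if $\rho<0$.

Given $z_i$, any other coordinate has density $O(\sqrt L)$, while $\check y=O(n/m)$. Off-diagonal terms involving a central observation therefore contribute $o(1)$ to the second moments. Thus $\mathbb EY^2\sim2n$ and $\mathbb EXY=o(n)$. Lyapunov's theorem gives
$$
(X,Y)/\sqrt{2n}\ \Longrightarrow\ (\sigma G_1,G_2),
$$
where $G_1,G_2$ are independent standard normal variables.

**Step 3: the gain from choosing a side.** Apart from ties, $\varsigma=\operatorname{sgn}(\rho)\operatorname{sgn}(X+Y)$. Also,
$$
V_\varsigma-A_\varsigma=\tfrac12(V_++V_--A_+-A_-)+\tfrac12\varsigma(X-Y),
$$
and the first term has mean zero. The second moment bounds give uniform integrability, so
$$
\frac{\mathbb E[V_\varsigma-A_\varsigma]}{\sqrt n}\to\frac{|\sigma^2-1|}{\sqrt{\pi(\sigma^2+1)}}>0. \tag{A.19}
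$$

Finally, write $V=V_\varsigma$ and $A=A_\varsigma$, and use
$$
\frac V{1+A}=1+\frac{V-A}n-\frac1{1+A}+\frac{(V-A)(n-1-A)}{n(1+A)}.
$$
On $\mathcal E$, the last two terms have expected absolute value $O(1/n)$. By the Cauchy–Schwarz inequality, $\mathbb E[|V-A|\mathbf 1_{\mathcal E^c}]=O(1)$. The expectation in (A.17) is therefore $1+\mathbb E[V-A]/n+O(1/n)$, and (A.19) proves (A.16). ∎

## Appendix B: Additional content for Section 3

### B.1 Proof of Theorem 3.1(i)

Let $e=z-\theta$. Given $z_{-j}$, the variable $e_j$ is normal with some mean $\nu_j$ and variance $1-r_j^2$. If $r_j>0$, then $(e_j,\nu_j/r_j)$ is a standard normal pair with correlation $r_j$. Its squared length is at most $1+r_j$ times a $\chi^2_2$ variable. If $r_j=0$, then $\nu_j=0$. Hence, with probability at least $1-\delta$,
$$
|e_j\nu_j|\le r_*(1+r_*)\log(m/\delta)\quad\text{for all }j. \tag{B.1}
$$

Let $\gamma_j(x)\phi(x)$ be the conditional density of $z_j$ given $z_{-j}$. Direct calculation gives
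$$
\log\frac{\gamma_j(x)}{\gamma_j(\check x)}=\theta_j(x-\check x)+\frac{\nu_j(x-\check x)-\frac12r_j^2\{(x-\theta_j)^2-(\check x-\theta_j)^2\}}{1-r_j^2}. \tag{B.2}
$$
Suppose $|x|\ge a_0$ and $\theta_jx\le0$. Then $\theta_j(x-\check x)\le0$, the expression in braces is nonnegative, and $|x-\check x|\le|x-\theta_j|$. If the $j$th inequality in (B.1) also holds at $z_j=x$, we conclude that
$$
\gamma_j(x)\le w\,\gamma_j(\check x),\qquad w=(m/\delta)^{r_*/(1-r_*)}.
$$
Since reflection preserves $N(0,1)$,
$$
\mathrm{FDR}_{\rm dir}\le\delta+w\sum_j\mathbb E\big[\mathbf 1(|z_j|<a_0)f_j(\check z_j,z_{-j})\big]\le\delta+wq,
$$
where the last step is property 2 of Lemma A.1. ∎

### B.2 Proof of Theorem 3.1(ii)

Under (1.1), an interior index has
$$
\nu_j=\frac{\rho(e_{j-1}+e_{j+1})}{1+\rho^2},\qquad r_j^2=r_*^2=\frac{2\rho^2}{1+\rho^2}.
$$
For $c<\infty$, part (i) with $\delta=1/L$ gives the upper bound. For $c=\infty$ the upper bound is trivial.

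For the lower bound, fix $p\in(0,1)$ with $p/(1-p)<e^{\sqrt2c}$. For a small $\eta>0$, put
$$
n=\lceil L\rceil,\qquad m_1=0\vee\Big\lceil\frac{1+(1-p)n}q-pn\Big\rceil,\qquad y^2=(1-\eta)\frac{1-|\rho|}{1+|\rho|}L,
$$
with $y>0$. Give the last $m_1$ indices mean $m$, and the others mean zero. Call the multiples of $\lceil L^2\rceil$ up to $m/2$ *candidates*.

The rule first unmasks both neighbours of every candidate. A candidate $j$ is *promising* if
$$
z_j'\in[y,y+1]\quad\text{and}\quad \operatorname{sgn}(\rho)z_{j\pm1}\in[y/\sqrt2,\ y/\sqrt2+1],
$$
where we read $\operatorname{sgn}(0)$ as $1$. The rule next keeps only the first $n$ promising candidates and the $m_1$ signals. If there are too few promising candidates, or if the algorithm still does not stop, it unmasks everything.

The covariance matrix of a triple has smallest eigenvalue at least $(1-|\rho|)/(1+|\rho|)$. Bounding its density below on the indicated unit cube shows that a candidate is promising with probability at least $m^{-1+\eta-o(1)}$. By (A.15), the triples are within $o(1)$ in total variation of independent triples. There are $m^{1-o(1)}$ candidates, so at least $n$ are promising with probability tending to one. At steps $0$ and $1$, the ratio $(1+|\mathcal A_t|)/|\mathcal R_t|$ tends to one in probability, so the algorithm does not stop there.

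Condition on all non-candidate observations and all masked values. The candidates are then independent, by the Markov property. For a promising candidate, the log odds that $z_j=z_j'$ are given by (B.2) at $x=z_j'$. They are at least
$$
\frac{\sqrt2|\rho|y(y-1)-\rho^2(y+1)^2}{1-\rho^2}
=(1-\eta)\frac{\sqrt2-|\rho|-o(1)}{(1+|\rho|)^2}\,|\rho|L .
$$
This tends to $(1-\eta)\sqrt2c$, also when $c=\infty$. For small $\eta$, the limit exceeds $\log\{p/(1-p)\}$.

With probability tending to one, at least $pn$ of the retained candidates therefore belong to $\mathcal R_2$, as do all the signals. By the choice of $m_1$, the algorithm then stops at step $2$. Its false discovery proportion is at least
$$
\frac{pn}{m_1+pn}\to\min\Big(1,\frac{qp}{1-p}\Big).
$$
Letting $p/(1-p)$ increase to $e^{\sqrt2c}$ proves the lower bound. If $qe^{\sqrt2c}>1$, choose $p$ with $qp>1-p$. Then $m_1=0$ for large $m$, so $\theta=0$. ∎

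## References

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO 2019*.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48, 1409–1431.

Chao, P. and Fithian, W. (2021). AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812.

Clarke, S. and Hall, P. (2009). Robustness of multiple testing procedures against dependence. *Ann. Statist.* 37, 332–358.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS 2021*.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

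Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: Between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Lei, L. and Fithian, W. (2018). AdaPT: An interactive procedure for multiple testing with side information. *J. R. Stat. Soc. Ser. B* 80, 649–679.

Leung, D. and Tran, N. (2022). Adaptive procedures for directional false discovery rate control. arXiv:2201.05828.

Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. R. Stat. Soc. Ser. B* 81, 45–74.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

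Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *J. R. Stat. Soc. Ser. B* 66, 187–205.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
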